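# Optimal convergence rate of large rigid formations with prescribed orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid formation can be given a prescribed orientation by adding to the distance-based gradient law a displacement term on a few edges, whose end agents must know the global frame. Two such orientation agents in 2-D, or three in 3-D, give local exponential stability. This paper determines how many are needed for fast convergence. We consider $n$ agents that triangulate a convex region of bounded aspect ratio by well-shaped simplices of unit size. For every orientation gain, we find up to constant factors the best local convergence rate over all placements of $k\le n/2$ orientation agents. When the gain is also optimized, the rate is of order $(k/n)^2$ in 2-D. In 3-D it is of order $k^3/(n^{5/3}\log k)$ for $k\le n^{1/3}$, and $k/(n\log(2n/k))$ for larger $k$. Hence order $\sqrt n$ orientation agents in 2-D, and $n^{1/3}\log n$ in 3-D, are necessary and sufficient for this controller to match, up to a constant, the rate of shape control alone.

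**Keywords:** Formation control; formation orientation; convergence rate; rigidity theory; Korn's inequality.

## 1 Introduction

### 1.1 Background and motivation

Distance-based formation control lets each agent work in its own coordinate frame (Krick et al., 2009), but it leaves the orientation of the formation free. Sun et al. (2017) fix the orientation by prescribing the relative position vectors of a few edges. Only the end agents of those edges, called *orientation agents*, need a compass. In dimension $d=2,3$, they prove that $d$ orientation agents make an infinitesimally rigid target locally exponentially stable, whatever the number $n$ of agents.

In a large formation these few agents must turn all the others. This suggests a question that the stability theorem does not address:

*How many orientation agents are needed, and where, for shape and orientation together to converge as fast as the shape alone?*

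We answer it for *solid* formations, which triangulate a convex region of bounded aspect ratio by well-shaped simplices of unit size. Let $\kappa$ be the gain of the orientation term, and let $d\le k\le n/2$. We prove that the best local rate obtainable with $k$ orientation agents is of order
$$
\min\Big\{\frac{\kappa k}{n^{1+2/d}},\ \Gamma\Big\},\qquad
\Gamma=\begin{cases}
(k/n)^2, & d=2,\\[1mm]
\dfrac{k^3}{n^{5/3}\log k}, & d=3,\ k\le n^{1/3},\\[3mm]
\dfrac{k}{n\log(2n/k)}, & d=3,\ k> n^{1/3}.
\end{cases}\tag{1}
$$
Shape control alone has a rate of order $n^{-2/d}$. The main consequences are as follows.

- With $d$ orientation agents, convergence is slower than shape control by a factor of order at least $n$, however large the gain.
- The loss disappears at $k$ of order $\sqrt n$ in 2-D and $n^{1/3}\log n$ in 3-D. Thus a spatial formation needs asymptotically fewer compasses than a planar one with the same number of agents.
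- The optimal order is attained by placing the orientation agents along straight segments. If they are scattered in groups of bounded size, removing the loss takes a positive fraction of all agents.

### 1.2 Related work

Sun et al. (2017) identify the rate as the smallest positive eigenvalue of a stiffness matrix plus a Laplacian, but they do not estimate it. Garcia de Marina et al. (2016) also align a formation by controlling one edge. Eigenvalues of the stiffness matrix alone are studied by Jordán and Tanigawa (2022), and the link between formations and continuum mechanics is developed by Cao and Xie (2026). We know of no earlier estimate of the best rate as a function of the number of orientation agents.

Scaling laws are known for displacement-based formations, where every agent has a compass. Hao et al. (2011) obtain a stability margin of order $n^{-2/d}$ for symmetric control on square lattices, and Bamieh et al. (2012) treat noise. The effect of leaders is described by the grounded Laplacian (Pirani and Sundaram, 2016). A leader, however, fixes a position, whereas each connected group of orientation agents remains free to translate.

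The closest mathematical results concern membranes. Tilli and Zucco (2013) show that the best first eigenvalue of a planar membrane clamped along a long connected set grows as the square of its length. For connected orientation graphs, the branch $d=2$, $k\ge\sqrt n$ of (1) is a discrete elastic counterpart of that law. Buttazzo and Maiale (2020) optimize planar stiffeners. The logarithm in 3-D comes from the capacity of a thin cylinder, which is familiar in homogenization (Cioranescu and Murat, 1997).

Our upper bound must also handle the rotation mode and arbitrarily many freely translating groups. Lemma 3 is the new tool for this. Its planar proof adapts the Lipschitz truncation idea of Acerbi and Fusco (1984), and its spatial proof is a multiscale form of the classical logarithmic cutoff.

### 1.3 Paper structure and notations

Section 2 sets up the problem. Section 3 proves the upper bound and gives a design that attains it. Section 4 contains examples and Section 5 concludes. The lemmas are proved in the Appendix.

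*Notations.* Throughout, $d\in\{2,3\}$, $n\ge 2d$ and $\ell=n^{1/d}$. We write $|\cdot|$ for the Euclidean norm in $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm of a stacked vector or the operator norm of a matrix. The closed ball is $B(y,r)$, and $f_U$ is the mean of $f$ over a region or segment $U$. The letters $c,C$ denote positive constants that depend only on the parameter $\rho$ of Section 2.2 and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. For $s\ge2$ we put
$$\psi(s)=s\quad(d=2),\qquad \psi(s)=s^2/\log s\quad(d=3).$$

## 2 Preliminaries and problem setup

### 2.1 Graphs and rigidity

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ agents with target positions $x_1,\dots,x_n\in\mathbb R^d$. The *orientation graph* $\mathcal G_o$ consists of a set $\mathcal E_o\subset\mathcal E$ of orientation edges and the set $S$ of their end agents. Neighbor sets in the two graphs are $\mathcal N_i$ and $\mathcal N_i^o$. A *component* always means a connected component of $\mathcal G_o$.

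For $u=(u_1,\dots,u_n)$ with $u_i\in\mathbb R^d$, define
$$
Q(u)=\sum_{(i,j)\in\mathcal E}\big((x_i-x_j)^T(u_i-u_j)\big)^2,\qquad N(u)=\min_a\sum_i|u_i-a|^2,
$$
$$
D(u)=\sum_{(i,j)\in\mathcal E}|u_i-u_j|^2,\qquad D_o(u)=\sum_{(i,j)\in\mathcal E_o}|u_i-u_j|^2 .
$$
We use $N$, $D$ and $D_o$ for scalar $u_i$ as well. Here $Q(u)=\|Ru\|^2$, where $R$ is the rigidity matrix of the target. It vanishes on the rigid motions $u_i=Ax_i+a$ with $A$ skew-symmetric. The target is *infinitesimally rigid* if $Q$ vanishes only on these. We write $Ax$ for the stacked vector $(Ax_i)_i$.

### 2.2 Solid formations

Fix $\rho\ge1$. The following standing assumption expresses a minimum spacing and a bounded sensing range.

**Assumption 1.** We have $|x_i-x_j|\ge1$ for all $i\ne j$, and $|x_i-x_j|\le\rho$ for all $(i,j)\in\mathcal E$.

By comparing volumes,
$$\text{a ball of radius } r\ge1 \text{ contains at most } (3r)^d \text{ agents.}\tag{2}$$
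In particular, all degrees are at most $C$, so $Q(u)\le\rho^2D(u)\le C\|u\|^2$.

**Lemma 1.** (a) *We have $N(x)\ge c\ell^{d+2}$. Moreover, $N(A_0x)\ge c\ell^{d+2}$, where $A_0$ is the unit generator of the rotations of a suitable coordinate plane.*

(b) *For every $0<s\le\ell$ there is a 1-Lipschitz function $h:\mathbb R^d\to[-s,s]$ whose values $h_i=h(x_i)$ satisfy $N(h)\ge cns^2$.*

**Definition 1.** The formation is *solid* if its convex hull $\Omega$ has diameter at most $\rho\ell$ and has a face-to-face triangulation with the following properties: its vertices are $x_1,\dots,x_n$, its edges belong to $\mathcal E$, and its $d$-simplices have volume at least $1/\rho$.

From now on, "simplex" means a closed $d$-simplex of this triangulation. There are at least $n/(d+1)$ simplices, so $\operatorname{vol}\Omega\asymp\ell^d$. The inradius of a convex body is at least its volume divided by its surface area. Hence $\Omega$ contains a ball of radius $c\ell$.

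We use three classical inequalities. Let $U$ be a convex body of diameter at most $r$ that contains a ball of radius $cr$, and let $f:U\to\mathbb R^d$ be Lipschitz. Then
$$|f(\xi)-f_U|\le C\int_U|\xi-z|^{1-d}\|\nabla f(z)\|\,dz\qquad(\xi\in U),\tag{3}$$
$$\int_U|f-f_U|^2\le Cr^2\int_U\|\nabla f\|^2,\tag{4}$$
$$\min_{A=-A^T}\int_U\|\nabla f-A\|^2\le C\int_U\|\nabla f+\nabla f^T\|^2.\tag{5}$$
For (3) and (4), see Gilbarg and Trudinger (2001, Lemma 7.16 and (7.45)). Inequality (5) is Korn's inequality. Its constant is controlled by the ratio of diameter to inradius (Kondrat'ev and Oleinik, 1988).

In a solid formation we identify $u$ with its continuous piecewise affine interpolant on $\Omega$. Let $\lambda$ be the smallest positive eigenvalue of $2R^TR$, which is the local rate of shape control alone.

**Lemma 2.** *Let the formation be solid. For every $u$ there is a skew-symmetric $A$ such that $w(z)=u(z)-Az$ satisfies*
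$$\int_\Omega\|\nabla w\|^2\le CQ(u).\tag{6}$$
*Also, $\sum_i|u_i-a|^2\le C\int_\Omega|u-a|^2$ for all $a\in\mathbb R^d$. The formation is infinitesimally rigid, and $\lambda\asymp\ell^{-2}$.*

### 2.3 Gradient-based controller and problem formulation

Let $e_{ij}=|p_i-p_j|^2-|x_i-x_j|^2$. The controller of Sun et al. (2017), with a gain $\kappa>0$ on the orientation term, is
$$\dot p_i=\sum_{j\in\mathcal N_i}e_{ij}(p_j-p_i)+\kappa\sum_{j\in\mathcal N_i^o}\big((p_j-p_i)-(x_j-x_i)\big).\tag{7}$$
Their paper has $\kappa=1$. System (7) is the gradient flow of $V=\frac14\sum_{\mathcal E} e_{ij}^2+\frac\kappa2D_o(p-x)$, and it preserves the centroid. Its Jacobian at the target is $-\mathcal F$, where $\mathcal F=2R^TR+\kappa L_o\otimes I_d$ and $L_o$ is the Laplacian of $(\mathcal V,\mathcal E_o)$.

The local convergence rate is the least eigenvalue of $\mathcal F$ on the orthogonal complement of the translations:
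$$\gamma=\min_{N(u)>0}\frac{2Q(u)+\kappa D_o(u)}{N(u)}.\tag{8}$$
Our problem is to estimate $\gamma^*(k,\kappa)$, the maximum of $\gamma$ over all orientation graphs with at most $k$ agents.

## 3 Main result

### 3.1 A limit on the convergence rate

The upper bound requires no triangulation and no connectivity of $\mathcal G_o$.

**Theorem 1.** *Let Assumption 1 hold and let $d\le k\le n/2$. If $d=3$ and $\ell<k<\ell\log\ell$, assume also that the target has diameter at most $\rho\ell$. Then, for every orientation graph with at most $k$ agents and every $\kappa>0$,*
$$\gamma\le C\min\{\kappa k\,\ell^{-d-2},\ \Gamma\}.$$

To obtain a bound independent of $\kappa$, we need slow displacements that are constant on each component. The following key lemma bounds the cost of making a displacement constant there.

**Lemma 3.** *Let $\mathcal G_o$ have at most $k$ agents, let $h:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, and let $s\ge2$. Suppose that either $k\le s$ or $|h_i|\le s$ for all $i$. Then there is $g\in\mathbb R^n$ with*
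$$D_o(h-g)=0,\qquad D(g)\le Ck\psi(s),\qquad \|g\|^2\le Cks^3 .$$

**Proof of Theorem 1.** The vector $u=A_0x$ has $Q(u)=0$ and $D_o(u)\le Ck$. Lemma 1(a) and (8) give $\gamma\le C\kappa k\ell^{-d-2}$.

It remains to prove $\gamma\le C\Gamma$. A unit displacement of one agent outside $S$ shows that $\gamma\le C$. Since $\Gamma\ge\frac12(k/n)^2$, this settles the case $k\ge\delta n$ for any fixed $\delta=\delta(\rho)>0$. We may therefore assume that $n/k$, and hence $n$, exceeds any prescribed constant.

We use two test vectors, both with $D_o(u)=0$. Let $c_1\le1$ be a sufficiently small constant.

*Rotation.* Let $s\ge2$ be at least the smaller of $k$ and the diameter of the target, and suppose $ks^3\le c_1\ell^{d+2}$. Apply Lemma 3 to each coordinate of $z\mapsto A_0(z-x_1)$, and let $g$ be the resulting vector-valued correction. For $u=A_0x-g$ we have $Q(u)=Q(g)\le Ck\psi(s)$ and
$$N(u)^{1/2}\ge N(A_0x)^{1/2}-\|g\|\ge c\ell^{(d+2)/2}.$$
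Thus
$$\gamma\le Ck\psi(s)\,\ell^{-d-2}.\tag{9}$$

*Wave.* Let $2\le s\le\ell$ and $ks\le c_1n$. Take $h$ from Lemma 1(b) and $g$ from Lemma 3, and put $u_i=(h_i-g_i)\nu$ for a fixed unit vector $\nu$. Then $Q(u)\le C(n+k\psi(s))$. Since $\|g\|^2\le Cc_1ns^2$, we also have $N(u)\ge cns^2$. Thus
$$\gamma\le C\Big(\frac1{s^2}+\frac{k\psi(s)}{ns^2}\Big).\tag{10}$$

We now choose $s$.

- *The case of $d=2$.* If $k\le c_1\ell$, use (9) with $s=k$. Otherwise use (10) with $s=c_1n/k\in[2,\ell]$. Both give $\gamma\le C(k/n)^2$.

- *The case of $d=3$.* If $k\le\ell$, use (9) with $s=k$. If $\ell<k<\ell\log\ell$, use (9) with $s=\rho\ell$, which gives $\gamma\le Ck/(n\log\ell)\le C\Gamma$. In both ranges $ks^3\le C\ell^4\log\ell\le c_1\ell^5$, because $n$ is large.

  If $k\ge\ell\log\ell$, put $q=n/k$ and $s=\frac12\sqrt{q\log q}$. Then $s\le\ell$, because $q\le\ell^2/\log\ell$. Since $q$ is large, we also have $s\ge2$ and $ks\le c_1n$. Now (10) gives $\gamma\le C/(q\log q)\le C\Gamma$. ∎

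**Remark 1.** All test vectors used for the bound $C\Gamma$ are constant on components. That bound therefore persists if each orientation edge has its own symmetric positive definite matrix gain. If $\mathcal G_o$ is connected, subtracting a constant makes these vectors vanish on $S$. The bound then holds even when the orientation agents are held at their target positions.

### 3.2 Discussions on scattered agents and large errors

It may seem best to spread small groups of orientation agents evenly through the formation. The next bound shows that such a placement cannot exploit a large gain.

**Proposition 1.** *Under Assumption 1, let $\mathcal G_o$ have at most $k\le n/2$ agents, and let each component have at most $m$ agents. Then $\gamma\le Cm^2k\,\ell^{-d-2}$ for every $\kappa$.*

**Proof.** Obtain $u=A_0x-g$ by replacing $A_0x$ on each component by its mean there. Then $D_o(u)=0$, $\|g\|^2\le\rho^2m^2k$ and $Q(u)=Q(g)\le Cm^2k$. If $m^2k\le c\ell^{d+2}$ with $c$ small enough, then $N(u)\ge\frac14N(A_0x)$ and (8) gives the claim. Otherwise the claim follows from $\gamma\le C$. ∎

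**Remark 2.** The first bound of Theorem 1 has a nonlinear counterpart. Start (7) from the exact shape turned through any angle $\theta\in(0,\pi]$, that is, $p_i(0)=e^{\theta A_0}x_i$. With $\alpha=2\sin(\theta/2)$,
$$N(p(0)-x)=\alpha^2N(A_0x),\qquad V(p(0))=\tfrac\kappa2\alpha^2D_o(A_0x).$$
Along a gradient flow, $\|p(t)-p(0)\|^2\le t\int_0^t\|\dot p\|^2\le tV(p(0))$. Halving the error $N(p-x)^{1/2}$ therefore takes time at least
$$\frac{N(A_0x)}{2\kappa D_o(A_0x)}\ge \frac{c\,\ell^{d+2}}{\kappa k}.$$

### 3.3 Controller design

From now on the formation is solid. The *track* of a segment in $\Omega$ is the graph formed by the vertices and edges of all simplices that meet the segment. It is connected, because these simplices cover the segment and intersecting simplices share a vertex. By (2), the track of a segment of length $t$ has at most $C(1+t)$ agents.

Let $2\le s\le\ell$, and let $Y\subset\Omega$ be a set of points, called *hubs*, with mutual distances at least $s$. For $y\in Y$ put $U_y=\Omega\cap B(y,2s)$. Shrinking $\Omega$ toward $y$ by the factor $s/(\rho\ell)$ shows that $U_y$ contains a ball $B(b_y,\sigma s)$, where $\sigma=\sigma(\rho)>0$. Let $\nu_1,\dots,\nu_d$ be the standard basis. Attach to $y$ the following segments:

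- the *arms* $[b_y,b_y+\sigma s\nu_\mu]$, for $\mu=1,\dots,d$;
- the *stem* $[y,b_y]$;
- the *links* $[y,y']$, for all hubs $y'$ with $|y-y'|\le4s$.

Let $H_y$ be the union of their tracks, and let $\mathcal G_o=\bigcup_yH_y$. Each $H_y$ is connected, lies within distance $Cs$ of $y$, and has at most $Cs$ agents.

We use either one hub or a maximal $s$-separated set of hubs. In the latter case there are at most $C(\ell/s)^d$ hubs. The sets $U_y$ then cover $\Omega$, so the links make $\mathcal G_o$ connected. Fix $C_1=C_1(\rho)\ge2$ such that the two choices use at most $C_1s$ and $C_1ns^{1-d}$ agents, respectively.

Given $d\le k\le n/2$, use the first of the following designs that applies.

**(a)** If $k<2C_1$, let $\mathcal E_o$ consist of $d-1$ edges of one simplex $T$ at a common vertex, labelled 1. This is the design of Sun et al. (2017).

**(b)** If $k\le C_1\ell$, take one hub and $s=k/C_1$.

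**(c)** If $k>C_1\ell$, take a maximal set of hubs and $s=(C_1n/k)^{1/(d-1)}$.

In each case $\mathcal G_o$ is connected and has at most $k$ agents. In (b) and (c) we have $2\le s\le\ell$. The two 3-D branches of (1) are comparable when $k\asymp\ell$, so
$$
\Gamma\asymp\ell^{-d-2}\ \text{ in (a)},\qquad \Gamma\asymp s\psi(s)\ell^{-d-2}\ \text{ in (b)},\qquad \Gamma\asymp\psi(s)s^{-d-1}\ \text{ in (c)}.\tag{11}
$$

Reaching the rate $\Gamma$ with (7) may require a large $\kappa$. We therefore also consider a law in which no gain exceeds one:
$$\dot p_i=\beta_i\sum_{j\in\mathcal N_i}e_{ij}(p_j-p_i)+\sum_{j\in\mathcal N_i^o}\big((p_j-p_i)-(x_j-x_i)\big).\tag{12}$$
Here $\beta_i=k/n$ for $i\in S$, and $\beta_i=1$ otherwise. In both laws, agents outside $S$ run the ordinary gradient law in their own frames.

### 3.4 Convergence analysis

**Theorem 2.** *Let the formation be solid, let $d\le k\le n/2$, and let $\mathcal G_o$ be chosen as in Section 3.3. Then, for every $\kappa>0$, system (7) satisfies*
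$$\gamma\ge c\min\{\kappa k\,\ell^{-d-2},\ \Gamma\}.$$
*System (12) converges locally exponentially to a translate of the target, with rate at least $c\min\{\Gamma,\ell^{-2}\}$.*

The proof rests on an estimate of how well the mean along a segment predicts the mean over a cell. Put $U_y^+=\Omega\cap B(y,2s+\rho)$.

**Lemma 4.** *Let $w$ be a piecewise affine interpolant, and let $P\subset U_y$ be a segment of length $\sigma s/2$. Then*
$$|w_P-w_{U_y}|^2\le \frac{Cs}{\psi(s)}\int_{U_y^+}\|\nabla w\|^2 .$$

**Proof of Theorem 2.** Fix $u$, take $A$ and $w$ from Lemma 2, and abbreviate $Q=Q(u)$ and $D_o=D_o(u)$. We will find $a\in\mathbb R^d$ such that
$$\int_\Omega|u-a|^2\le C\Big(\frac{\ell^{d+2}}kD_o+\frac Q\Gamma\Big),\tag{13}$$
$$\sum_{i\in S}|u_i-a|^2\le C\ell^2D_o.\tag{14}$$

*Step 1: estimates at one hub.* In designs (b) and (c), let $D_y$ be the sum of $|u_i-u_j|^2$ over the edges of $H_y$, and put
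$$E_y=D_y+\frac1{\psi(s)}\int_{U_y^+}\|\nabla w\|^2 .$$
Since the hubs are $s$-separated, the graphs $H_y$ and the sets $U_y^+$ have bounded overlap. With (6), this gives
$$\sum_yD_y\le CD_o,\qquad \sum_yE_y\le C\big(D_o+Q/\psi(s)\big).\tag{15}$$

Any two agents of $H_y$ are joined in $H_y$ by a path with at most $Cs$ edges. On the segments attached to $y$, the values of $u$ are convex combinations of its values at such agents. By Cauchy–Schwarz,
$$|u(\xi)-u(y)|^2\le CsD_y\tag{16}$$
whenever $\xi$ is an agent of $H_y$ or a point on one of these segments.

Let $P,P'$ be the first and second halves of the $\mu$-th arm. Then
$$\tfrac12\sigma sA\nu_\mu=(u_{P'}-u_P)-(w_{P'}-w_P).$$
Bound the first difference by (16) and the second by Lemma 4. Doing so for every $\mu$ gives
$$\|A\|^2\le CE_y/s.\tag{17}$$

Let $\xi_P$ be the midpoint of $P$. For $z\in U_y$,
$$u(z)-u(y)=(w(z)-w_{U_y})+(w_{U_y}-w_P)+A(z-\xi_P)+(u_P-u(y)).$$
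Apply (4), Lemma 4, (17) and (16) to the four terms, in that order. Since $\psi(s)\le Cs^{d-1}$, we obtain
$$\int_{U_y}|u-u(y)|^2\le Cs^{d+1}E_y.\tag{18}$$

*Step 2: designs (a) and (b).* For a region $U\subset\Omega$ with centroid $z_U$, write
$$u(z)-a=(w(z)-w_U)+A(z-z_U)+(u_U-a).$$
We have $|w_U-w_\Omega|^2\le(\operatorname{vol}U)^{-1}\int_\Omega|w-w_\Omega|^2$. Hence (4) and (6) give
$$\int_\Omega|u-a|^2\le C\ell^{d+2}\Big(\frac Q{\operatorname{vol}U}+\|A\|^2\Big)+C\ell^d|u_U-a|^2.\tag{19}$$

In design (a), take $U=T$ and $a=u_1$. The gradient of $w$ is constant on $T$, so $\|\nabla w\|^2\le CQ$ there. Thus $|Az|^2\le C(D_o+Q)$ for each of the $d-1$ chosen edge vectors $z$. These vectors are uniformly independent, and a skew-symmetric matrix is determined by its values on $d-1$ independent vectors. Therefore $\|A\|^2\le C(D_o+Q)$. Since $\nabla u=A+\nabla w$, the same bound holds for $|u_T-a|^2$. Now (19) and (11) give (13). The left side of (14) equals $D_o$.

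In design (b), take $U=U_y$ and $a=u(y)$. By (18), $|u_U-a|^2\le CsE_y\le C\ell^2E_y/s$. Also $\operatorname{vol}U\ge cs^d\ge cs\psi(s)$. Using (15) and (17), we bound the right side of (19) by
$$C\ell^{d+2}s^{-1}\big(D_o+Q/\psi(s)\big).$$
By (11), this is (13). Summing (16) over the agents of $H_y$ gives (14).

*Step 3: design (c).* Put $\eta_y(z)=\max\{0,2-|z-y|/s\}$. Maximality of $Y$ gives $\sum_y\eta_y\ge1$ on $\Omega$. The functions $\varphi_y=\eta_y/\sum_{y'}\eta_{y'}$ form a partition of unity on $\Omega$. Each is supported in $U_y$ and has gradient at most $C/s$.

Define $F=\sum_y\varphi_y\,u(y)$ and $a=F_\Omega$. On $U_y$, only $y$ and the hubs linked to it contribute to $F$. So (16) gives
$$|F-u(y)|^2\le CsD_y,\qquad \|\nabla F\|^2\le CD_y/s\qquad\text{on }U_y.\tag{20}$$
By (4) and (15),
$$\int_\Omega|F-a|^2\le C\ell^2s^{d-1}D_o.\tag{21}$$
By convexity, (18) and (15),
$$\int_\Omega|u-F|^2\le\sum_y\int_{U_y}|u-u(y)|^2\le Cs^{d+1}\big(D_o+Q/\psi(s)\big).$$
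Since $s\le\ell$ and $s^{d-1}=C_1\ell^d/k$, these two bounds and (11) give (13).

The first bound in (20) also gives
$$|u(y)-a|^2\le Cs^{-d}\int_{U_y}|F-a|^2+CsD_y.$$
Combining this with (16) and (21), we get
$$\sum_{i\in S}|u_i-a|^2\le Cs\sum_y\big(|u(y)-a|^2+sD_y\big)\le C\ell^2D_o,$$
which is (14).

*Step 4: the rates.* By Lemma 2, $N(u)$ is at most a constant times the right side of (13). The first claim follows from (8).

For system (12), put $\kappa=n/k$. Let $m_i=\kappa$ for $i\in S$, and $m_i=1$ otherwise. Then (12) reads $m_i\dot p_i=-\nabla_{p_i}V$, so it preserves $\sum m_ip_i$. On a level set of this quantity, the rate of the linearization is
$$\min_{N(u)>0}\frac{2Q(u)+\kappa D_o(u)}{\min_a\sum_im_i|u_i-a|^2}.$$
By Lemma 2, (13) and (14), the denominator is at most $C(\ell^2\kappa D_o+Q/\Gamma)$. This proves the second claim. ∎

We can now answer the question of Section 1.1.

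**Corollary 1.** *For a solid formation, $d\le k\le n/2$ and $\kappa>0$,*
$$\gamma^*(k,\kappa)\asymp\min\{\kappa k\,n^{-1-2/d},\ \Gamma\}.$$
*Suppose further that $\ell\ge3$. Put $k_*=\ell$ if $d=2$, and $k_*=\ell\log\ell$ if $d=3$.*

(i) *If $k\le k_*$, then $\gamma\le C(k/k_*)\lambda$ for every placement and every gain.*

(ii) *If $k\ge k_*$, the design of Section 3.3 has local rate at least $c\lambda$, both under (7) with $\kappa=n/k$ and under (12).*

**Proof.** The first statement combines Theorems 1 and 2. Since $\lambda\asymp\ell^{-2}$, it remains to estimate $\ell^2\Gamma$. For $d=2$ it equals $(k/k_*)^2$. For $d=3$ and $k\le\ell$, it equals $k\psi(k)/\ell^3\le k\psi(\ell)/\ell^3=k/k_*$. For $d=3$ and $k>\ell$, it equals $k/(\ell\log(2n/k))$. This last logarithm is at most $3\log\ell$, and it is at least $\log\ell$ when $k\le k_*$. ∎

## 4 Illustrative examples

Consider a regular hexagon in the unit triangular lattice, with a central agent at the origin and $m$ rings around it. It is solid with $\rho=3$. Direct summation gives
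$$n=3m^2+3m+1,\qquad J:=\sum_i|x_i|^2=\sum_{r=1}^m(5r^3+r).$$
Choose any single orientation edge. The test vector $A_0x$ gives $\gamma\le\kappa/J$.

Now average $A_0x$ over the two ends of that edge. Each end is displaced by $1/2$, perpendicular to the edge. At most eight edges then contribute to $Q$, each by $3/16$, while $N$ decreases by $1/2$. Hence
$$\gamma\le\min\Big\{\frac\kappa J,\ \frac3{J-1/2}\Big\}.$$
For $m=10$ we have $n=331$ and $J=15180$. The time constant $1/\gamma$ is at least $15180$ at unit gain, and it exceeds $5000$ for every gain.

A 3-D example is a cubic grid in which each unit cube is cut, in the same way, into six tetrahedra around a main diagonal. It is solid with $\rho=6$. The table gives the orders of the best time constants for these two families.

| Design | 2-D | 3-D |
|---|---|---|
| Shape control alone | $n$ | $n^{2/3}$ |
| $d$ orientation agents, best gain | $n^2$ | $n^{5/3}$ |
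| $\lceil k_*\rceil$ agents, unit gain in (7) | $n^{3/2}$ | $n^{4/3}/\log n$ |
| $\lceil k_*\rceil$ agents in groups of bounded size, any gain | at least $n^{3/2}$ | at least $n^{4/3}/\log n$ |
| $\lceil k_*\rceil$ agents, best placement and gain | $n$ | $n^{2/3}$ |

In the last row, the planar design uses a bounded number of segments of length comparable to $\ell$. The spatial design is a scaffold whose hubs are spaced at a distance of order $\ell/\sqrt{\log\ell}$.

## 5 Conclusion

For solid formations, we have determined up to constants how the best local rate of the shape and orientation controller depends on the formation size, the number of orientation agents and the gain. Stability needs only $d$ orientation agents. Keeping the speed of shape control needs order $\sqrt n$ of them in the plane and $n^{1/3}\log n$ in space, and connected segments achieve this.

The guaranteed rates are local, and we have not estimated the region of attraction of the optimal designs. Long-range edges, general non-reciprocal couplings and dynamic controllers are outside the scope of the upper bound.

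## Appendix: proofs of several lemmas

**Proof of Lemma 1.** For each $i$, at least $n/2$ agents $j$ satisfy $|x_i-x_j|\ge\ell/6$. This follows from the unit spacing if $\ell\le6$, and from (2) otherwise. We use the identity $N(u)=\frac1{2n}\sum_{i,j}|u_i-u_j|^2$.

(a) The identity gives $N(x)\ge cn\ell^2$. Some coordinate carries at least $1/d$ of this sum. Take $A_0$ in a coordinate plane containing that axis.

(b) Let $h(z)=s\cos(\xi^Tz/s+\phi)$, where $\xi$ is uniform in the unit ball and $\phi$ is independent and uniform in $[0,2\pi]$. Then
$$\mathbb E(h_i-h_j)^2=s^2\big(1-\mathbb E\cos(\xi^T(x_i-x_j)/s)\big).$$
The characteristic function of $\xi$ is continuous, is less than 1 away from the origin, and vanishes at infinity. The right side is therefore at least $cs^2$ when $|x_i-x_j|\ge\ell/6\ge s/6$. Thus $\mathbb EN(h)\ge cns^2$, and some choice of $\xi,\phi$ works. ∎

**Proof of Lemma 2.** The simplices have diameter at most $\rho$ and volume at least $1/\rho$. Up to translation, they therefore belong to a compact family of nondegenerate simplices.

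On a simplex $T$ the gradient $G=\nabla u$ is constant, and an edge vector $z$ contributes $(z^TGz)^2$ to $Q(u)$. By polarization, the numbers $z^TGz$ over the edges of $T$ determine $G+G^T$. Compactness gives
$$\int_T\|G+G^T\|^2\le C\sum_{z\text{ edge of }T}(z^TGz)^2,\qquad \sum_{x_i\in T}|u_i-a|^2\le C\int_T|u-a|^2 .$$
Each agent lies in some simplex, and by (2) each edge lies in at most $C$ simplices. Summing over $T$ and applying (5) proves both inequalities of the lemma.

With (4), these inequalities give $N(u-Ax)\le C\ell^2Q(u)$. Hence the formation is infinitesimally rigid and $\lambda\ge c\ell^{-2}$. The dilation $u_i=x_i-\frac1n\sum_jx_j$ is orthogonal to all rigid motions. It has $Q(u)\le Cn$ and $\|u\|^2=N(x)\ge cn\ell^2$, so $\lambda\le C\ell^{-2}$. ∎

**Proof of Lemma 3.** We first reduce to the case $|h_i|\le\rho s$ for all $i$. Suppose $k\le s$. Let $I$ be the union of the intervals $[\min_Kh,\max_Kh]$ over all components $K$. Its measure is at most $\rho k$. Let $\phi(t)$ be the measure of $I\cap(-\infty,t]$. Then $\phi\circ h$ is 1-Lipschitz, takes values in $[0,\rho s]$, and has the same increments as $h$ on all orientation edges. We may thus replace $h$ by $\phi\circ h$.

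*The case of $d=2$.* In the complete graph on $\mathcal V$, give each orientation edge cost 0 and every other pair $(i,j)$ cost $2|x_i-x_j|$. Let $\Delta(i,j)$ be the least cost of a path from $i$ to $j$. Define
$$f_i=\min_j\big(h_j+\Delta(i,j)\big),\qquad g=h-f.$$
Then $|f_i-f_j|\le\Delta(i,j)$. Consequently $D_o(h-g)=0$, and $|g_i-g_j|\le3\rho$ on $\mathcal E$. Also $0\le g_i\le2\rho s$. It therefore suffices to show that $g$ is nonzero at no more than $Cks$ agents.

Suppose $g_i>0$. Take a minimizing $j$ and a simple path of least cost from $i$ to $j$. Let $a$ be the total Euclidean length of its orientation edges, and $b$ that of its other edges. Then
$$2b<h_i-h_j\le\min\{a+b,\ 2\rho s\}.$$
Hence $b<t:=\min\{a,\rho s\}$. In particular $a>0$, so $t\ge1$ by the unit spacing.

Follow the path from $i$ until the orientation edges traversed first have total length at least $t$. This initial piece contains at least $t/\rho$ orientation agents. Its length is at most $b+t+\rho\le r_i:=(2+\rho)t$. So $B(x_i,r_i)$ contains at least $cr_i$ orientation agents, and $1\le r_i\le Cs$.

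By the finite Vitali covering lemma, these balls have a disjoint subfamily whose threefold enlargements cover the support of $g$. Disjointness gives $\sum r_i\le Ck$ over the subfamily. By (2), the support has at most $C\sum r_i^2\le Cks$ agents.

*The case of $d=3$.* Let $M=\lceil\log_4s\rceil$, so that $M\asymp\log s$ and $4^M\le4s$. For $1\le m\le M$, let $S_m$ be the set of positions of the agents in components with at least $2^m$ agents. Define
$$\chi^m_i=\max\{0,\ 1-2^{-m}\operatorname{dist}(x_i,S_m)\},\qquad \chi=\frac1M\sum_{m=1}^M\chi^m,$$
with $\chi^m=0$ if $S_m$ is empty.

Put $r=2^m$. By connectivity of its component, each point of $S_m$ has at least $r/\rho$ orientation agents within distance $r$. A maximal $3r$-separated subset of $S_m$ therefore has at most $\rho k/r$ points. The balls of radius $4r$ around these points cover the support of $\chi^m$. By (2), this support has at most $Ck4^m$ agents.

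It follows that the increments of $\chi^m$ vanish on all but $Ck4^m$ edges. Each increment is at most $\rho2^{-m}$. For $m\le m'$ we conclude that
$$\sum_{(i,j)\in\mathcal E}|\chi_i^m-\chi_j^m|\,|\chi_i^{m'}-\chi_j^{m'}|\le Ck\,2^{m-m'}.$$
Summing over all pairs of scales gives $D(\chi)\le Ck/M$. The support of $\chi$ has at most $Ck4^M\le Cks$ agents.

Put $g'_i=\chi_ih_i$. Since $g'_i-g'_j=(\chi_i-\chi_j)h_i+\chi_j(h_i-h_j)$, we get
$$D(g')\le Cs^2D(\chi)+Cks\le Ck\psi(s),\qquad \|g'\|^2\le Cks^3.$$

It remains to make $v=h-g'=(1-\chi)h$ constant on components. Let $K$ be a component with $n_K$ agents, so that its diameter is at most $\rho n_K$. If $n_K\ge2^M$, then $v=0$ on $K$. Otherwise, $\chi^m=1$ on $K$ whenever $2^m\le n_K$, and the oscillations on $K$ satisfy
$$\operatorname{osc}_K\chi\le\frac1M\sum_{2^m>n_K}\rho n_K2^{-m}\le\frac{2\rho}M,\qquad \operatorname{osc}_Kh\le\rho2^M\le2\rho\sqrt s.$$
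In both cases $\operatorname{osc}_Kv\le C(s/M+\sqrt s)\le Cs/M$.

On each component, let $g''$ be $v$ minus its mean over that component, and let $g''=0$ outside $S$. Then $D(g'')\le C\|g''\|^2\le Cks^2/M^2$. The vector $g=g'+g''$ has all three required properties. ∎

**Proof of Lemma 4.** Apply (3) on $U_y$ at a point $\xi\in P$. The part of the integral over $B(\xi,1)$ is at most $C$ times the largest value of $\|\nabla w\|$ on a simplex $T$ that meets $B(\xi,1)\cap U_y$. This value is at most $\rho\int_T\|\nabla w\|$, and $T\subset U_y^+\cap B(\xi,1+\rho)$. Therefore
$$|w(\xi)-w_{U_y}|\le C\int_{U_y^+}(1+|\xi-z|)^{1-d}\|\nabla w(z)\|\,dz.$$
Let $\Phi(z)$ be the mean of $(1+|\xi-z|)^{1-d}$ over $\xi\in P$. After averaging over $\xi$ and applying Cauchy–Schwarz, it suffices to prove $\int_{U_y^+}\Phi^2\le Cs/\psi(s)$. Let $r$ be the distance from $z$ to the line through $P$, and recall that $U_y^+$ has diameter at most $Cs$.

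- *The case of $d=2$.* Here $\Phi(z)\le Cs^{-1}\log(1+Cs/r)$, so
$$\int_{U_y^+}\Phi^2\le\frac Cs\int_0^{Cs}\log^2(1+Cs/r)\,dr\le C.$$

- *The case of $d=3$.* Here $\Phi(z)\le Cs^{-1}(1+r)^{-1}$, so
$$\int_{U_y^+}\Phi^2\le\frac Cs\int_0^{Cs}\frac{r\,dr}{(1+r)^2}\le\frac{C\log s}s.$$

In both cases the bound is $Cs/\psi(s)$. ∎
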